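# Smoothing Splines: Boundary Bias by Integration by Parts

Claude

*Autonomous unpublished manuscript*

A short proof is given of the theorem of Rice and Rosenblatt on the integrated squared bias of a cubic smoothing spline, for equally spaced data and a regression function in $C^4$. The exact constants are obtained for $\lambda\to0$, $\lambda n^4\to\infty$, a wider range of the smoothing parameter than in the original theorem. The leading term of the bias is written down and then verified by integration by parts, without Fourier series or Green's functions. In the same range the method gives the integrated squared bias of the derivative and both integrated variances.

*Key words and phrases.* Smoothing spline, boundary bias, boundary layer, energy estimate.

## 1. Introduction and summary

A cubic smoothing spline has vanishing second derivative at the ends of its interval, whether or not the function being estimated does. Rice and Rosenblatt (1983) determined the resulting bias and showed that it ordinarily outweighs the bias in the interior. The purpose of this paper is to give a short, self-contained proof of their result.

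The data are
$$x_k=f(k/n)+\varepsilon_k,\qquad k=0,\dots,n,$$
where $n\ge3$ and the errors are uncorrelated, with mean $0$ and variance $\sigma^2>0$. Let $H$ be the space of real functions $v$ on $[0,1]$ with $v'$ absolutely continuous and $v''\in L^2$. The estimate, exactly as in their paper, is the minimizer $g\in H$ of
$$\frac1n\Big[\frac14\{x_0+x_n-g(0)-g(1)\}^2+\sum_{k=1}^{n-1}\{x_k-g(k/n)\}^2\Big]+\lambda\int_0^1\{g''(t)\}^2\,dt. \tag{1.1}$$
The smoothing parameter $\lambda=\lambda(n)>0$ is required to satisfy
$$\lambda\to0,\qquad \lambda n^4\to\infty\qquad\text{as } n\to\infty. \tag{1.2}$$
The theorems are numbered as in Rice and Rosenblatt (1983), and Theorem 2 is the main one. The sign $\sim$ means that the ratio of the two sides tends to $1$.

**Theorem 1.** *Under* (1.2),
$$\int_0^1\operatorname{Var}g(t)\,dt\sim 3\cdot2^{-7/2}\,\sigma^2n^{-1}\lambda^{-1/4}.$$

**Theorem 2.** *Suppose that $f\in C^4[0,1]$ and that* (1.2) *holds. If $f''(0)$ and $f''(1)$ are not both zero, then*
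$$\int_0^1\{Eg(t)-f(t)\}^2\,dt\sim 2^{-3/2}\{f''(0)^2+f''(1)^2\}\,\lambda^{5/4}.$$
*If both are zero, but $f'''(0)$ and $f'''(1)$ are not both zero, then*
$$\int_0^1\{Eg(t)-f(t)\}^2\,dt\sim 3\cdot2^{-3/2}\{f'''(0)^2+f'''(1)^2\}\,\lambda^{7/4}.$$

The next two theorems concern $g'$ as an estimate of $f'$.

**Theorem 3.** *Under* (1.2),
$$\int_0^1\operatorname{Var}g'(t)\,dt\sim 2^{-7/2}\,\sigma^2n^{-1}\lambda^{-3/4}.$$

**Theorem 4.** *Suppose that $f\in C^4[0,1]$ and that* (1.2) *holds. Let $p=2$ in the first case of Theorem 2 and $p=3$ in the second. Then*
$$\int_0^1\{Eg'(t)-f'(t)\}^2\,dt\sim 3\cdot2^{-3/2}\{f^{(p)}(0)^2+f^{(p)}(1)^2\}\,\lambda^{(2p-1)/4}.$$

The original Theorems 1 and 2 assume $\lambda\to0$ and $\lambda^3n^8\to\infty$. This implies (1.2), so they are recovered in full. The original Theorems 3 and 4 are printed with the weaker condition $\lambda n^5\to\infty$. We prove these two only under (1.2), and Section 2 shows that Theorem 4 is false under the printed condition. The deconvolution results of that paper are not treated here.

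The idea of the proof is as follows. Put $h=\lambda^{1/4}$ and
$$\phi(z)=e^{-y}(\sin y-\cos y),\qquad y=z/\sqrt2,$$
and let $\beta=\beta_0+\beta_1$, where
$$\begin{aligned}
\beta_0(t)&=h^2f''(0)\,\phi(t/h)-h^3f'''(0)\,\phi'(t/h),\\
\beta_1(t)&=h^2f''(1)\,\phi((1-t)/h)+h^3f'''(1)\,\phi'((1-t)/h).
\end{aligned} \tag{1.3}$$
These are the solutions of $\lambda u^{(4)}+u=0$ that cancel $f''$ and $f'''$ at one endpoint and decay away from it. Integration by parts shows that $f+\beta$ nearly satisfies the normal equation for $Eg$. That equation is stable, so $\beta$ is the leading term of the bias, and it only remains to integrate $\beta^2$.

The earlier derivations of the boundary term known to us go through a representation of the whole smoother. Rice and Rosenblatt compute the Fourier coefficients of $g$, solve for the jumps of $g$ and $g'$ between the endpoints, and estimate the aliased sums. They then reach the damped oscillations in (1.3) by contour integration and Poisson summation. Messer (1991) gives detailed expansions of bias and covariance for the same estimate and its equivalent kernel estimate. Equivalent kernels and the associated Green's functions are developed in Silverman (1984), Messer and Goldstein (1993) and Nychka (1995). For the effect of the boundary on rates of convergence see also Utreras (1988), and for ways of removing it see Eubank and Speckman (1991) and Oehlert (1992).

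The work closest in method is that of Eggermont and LaRiccia (2006, 2009). They compare the discrete spline with a continuous one in the norm used below. In the 2006 paper they then bound the bias of the continuous spline through its Green's function. Our Lemmas 1 and 2 are fixed-design versions of their estimates (see (2.2) and Lemmas 4 and 5 of that paper), and are proved here in full. Lemma 2 is also of the type used for quadrature errors in finite elements (Strang, 1972). Adding a decaying function to repair boundary conditions is the classical device of Vishik and Lyusternik (1957).

The simplification comes from applying this device directly to the discrete normal equation. The continuous spline, the construction of its Green's function, and the expansion of that function's integral against $f$ all become unnecessary. The whole proof of Theorem 2 is in Section 3. Section 4 treats the variance.

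## 2. Examples

Section 3 shows that $Eg-f=\beta+o(h^p)$ uniformly on $[0,1]$ under the assumptions of Theorem 2, with $p$ as in Theorem 4. For the test function $\cos2\pi t+4\cos\pi t$ of Rice and Rosenblatt, $\beta(t)=-8\pi^2h^2\phi(t/h)$. There is a boundary layer at the left end only, and the integrated squared bias is asymptotic to $2^{9/2}\pi^4\lambda^{5/4}$.

The function $f(t)=t^3-t^4/2$ falls under the second case, with $f'''(0)=-f'''(1)=6$. The bias at either end is asymptotic to $-6\sqrt2\,\lambda^{3/4}$. At $t=0$ this has the opposite sign to formula (3.49) of Rice and Rosenblatt, a discrepancy that does not affect the squared bias.

Finally, $f(t)=t^2$ shows that the exponent $4$ in (1.2) cannot be increased in Theorem 2 or 4. Let $m=Eg$. By the normal equation (3.1) below, $\int m''v''=0$ whenever $v\in H$ vanishes at $0$ and on $[1/n,1]$. Hence $m$ is a cubic on $[0,1/n]$ with $m''(0)=0$, that is, a combination of $1,t,t^3$. Now $t^2$ is not in the span of $1,t,t^3$, and $t$ is not in the span of $1,t^2$. A change of scale therefore gives
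$$\int_0^{1/n}(m-f)^2\ge cn^{-5},\qquad \int_0^{1/n}(m'-f')^2\ge cn^{-3},$$
with $c>0$ independent of $n$ and $\lambda$. If $\lambda n^4\to0$, these bounds are of larger order than $\lambda^{5/4}$ and $\lambda^{3/4}$. This happens for $\lambda=n^{-9/2}$, although $\lambda n^5\to\infty$.

## 3. The bias of the spline and its derivative

Here we prove Theorems 2 and 4. Condition (1.2) says that $h\to0$ and $nh\to\infty$. Unmarked integrals and maxima are over $[0,1]$, and $\|\cdot\|$ is the $L^2$ norm. The letter $C$ denotes constants that depend at most on $f$. Set
$$\langle u,v\rangle_n=\frac1n\Big[\frac14\{u(0)+u(1)\}\{v(0)+v(1)\}+\sum_{k=1}^{n-1}u(k/n)v(k/n)\Big],$$
$$A_n(u,v)=\langle u,v\rangle_n+\lambda\int u''v'',\qquad A(u,v)=\int uv+\lambda\int u''v'',\qquad \|v\|_h^2=A(v,v).$$

A function $v\in H$ is determined by, and depends continuously on, $v(1/n)$, $v(2/n)$ and $v''$. So for every $\lambda>0$, $H$ is a Hilbert space under $A_n$. The unique minimizer of (1.1) is therefore the solution of
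$$A_n(g,v)=\langle x,v\rangle_n\qquad\text{for all }v\in H, \tag{3.1}$$
where $x(k/n)=x_k$. Since $g$ is linear in the data, $Eg$ solves (3.1) with $f$ in place of $x$. Thus the bias $b=Eg-f$ satisfies
$$A_n(b,v)=-\lambda\int f''v''\qquad\text{for all }v\in H. \tag{3.2}$$

**Lemma 1.** *For $0<h\le1$ and $u,v\in H$,*
$$h^{1/2}\max|v|+h^{3/2}\max|v'|+h\|v'\|\le C\|v\|_h, \tag{3.3}$$
$$\Big|\langle u,v\rangle_n-\int uv\Big|\le C(nh)^{-1}\|u\|_h\|v\|_h. \tag{3.4}$$

*Proof.* Let $\ell$ be the tangent line to $v$ at $0$. Both $|v-\ell|$ and $|v'-\ell'|$ are at most $\|v''\|$. Since lines form a two-dimensional space,
$$\max(|\ell|+|\ell'|)\le C\|\ell\|\le C(\|v\|+\|v''\|).$$
Hence $\max(v^2+v'^2)\le C\int(v^2+v''^2)$. Rescaled to an interval $I\subset[0,1]$ of length $h$, this reads
$$h\max_I\,(v^2+h^2v'^2)\le C\int_I(v^2+h^4v''^2).$$
This bounds the first two terms of (3.3). The left side is at least $h^2\int_Iv'^2$, so summing over $[0,h],[h,2h],\dots$ and a last interval $[1-h,1]$ bounds the third.

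The Riemann sum $n^{-1}\sum_{k=0}^{n-1}u(k/n)v(k/n)$ differs from $\int uv$ by at most
$$n^{-1}\int|(uv)'|\le n^{-1}(\|u'\|\,\|v\|+\|u\|\,\|v'\|),$$
and from $\langle u,v\rangle_n$ by at most $2n^{-1}\max|u|\max|v|$. Now (3.3) gives (3.4). ∎

**Lemma 2.** *Let $h\le1$ and let $nh$ exceed a suitable absolute constant. If $u,w\in H$ and $|A_n(u,v)-A(w,v)|\le\eta\|v\|_h$ for all $v\in H$, then*
$$\|u-w\|_h\le2\eta+C(nh)^{-1}\|w\|_h.$$

*Proof.* Take $v=u-w$. By (3.4),
$$\|v\|_h^2=\{A(u,v)-A_n(u,v)\}+\{A_n(u,v)-A(w,v)\}\le\{C(nh)^{-1}\|u\|_h+\eta\}\|v\|_h.$$
Since $\|u\|_h\le\|w\|_h+\|v\|_h$, the result follows once $C(nh)^{-1}\le\frac12$. ∎

We next record the properties of $\phi$. With $y=z/\sqrt2$ as before,
$$\phi'(z)=\sqrt2\,e^{-y}\cos y,\quad \phi''(z)=-e^{-y}(\cos y+\sin y),\quad \phi'''(z)=\sqrt2\,e^{-y}\sin y,\quad \phi^{(4)}=-\phi.$$
In particular
$$\phi''(0)=-1,\qquad\phi'''(0)=0,\qquad\phi^{(4)}(0)=1. \tag{3.5}$$
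The squares of $\phi,\phi',\phi'',\phi'''$ are $e^{-2y}$ times $1-\sin2y$, $1+\cos2y$, $1+\sin2y$, $1-\cos2y$, respectively. Both $e^{-2y}\sin2y$ and $e^{-2y}\cos2y$ have integral $\frac14$ over $y>0$. So the integrals $J_i=\int_0^\infty\phi^{(i)}(z)^2\,dz$ are
$$J_0=J_3=2^{-3/2},\qquad J_1=J_2=3\cdot2^{-3/2}. \tag{3.6}$$

**Lemma 3.** *If $f\in C^4[0,1]$ and* (1.2) *holds, then for large $n$*
$$\|b-\beta\|_h\le Ch^4+C(nh)^{-1}\|\beta\|_h.$$

*Proof.* Put $F=f+\beta$. Use (3.2), integrate by parts twice, and note that $\lambda\beta^{(4)}+\beta=0$. For every $v\in H$ this gives
$$A(\beta,v)-A_n(b,v)=\int\beta v+\lambda\int F''v''=\lambda\int f^{(4)}v+\lambda\big[F''v'-F'''v\big]_0^1. \tag{3.7}$$
By (1.3) and (3.5), the second and third derivatives of $f+\beta_0$ vanish at $0$, and those of $f+\beta_1$ vanish at $1$. At each endpoint, then, $F''$ and $F'''$ consist only of the contribution from the opposite end, which is $O(h^{-1}e^{-1/(h\sqrt2)})$. By (3.3), the right side of (3.7) is at most $C\lambda\|v\|_h$ in absolute value. Apply Lemma 2 with $u=b$ and $w=\beta$. ∎

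*Proof of Theorems 2 and 4.* Let $p=2$ in the first case and $p=3$ in the second, and let $j=0$ or $1$. The substitutions $z=t/h$ in $\beta_0$ and $z=(1-t)/h$ in $\beta_1$ give $\|\beta\|_h=O(h^{p+1/2})$. Since $\beta_0^{(j)}\beta_1^{(j)}=O(e^{-1/(h\sqrt2)})$ uniformly, they also give
$$h^{2j}\|\beta^{(j)}\|^2=h^{2p+1}\big[J_{p-2+j}\{f^{(p)}(0)^2+f^{(p)}(1)^2\}+o(1)\big]. \tag{3.8}$$
As $p+\frac12<4$ and $nh\to\infty$, Lemma 3 shows that $\|b-\beta\|_h=o(h^{p+1/2})$. By (3.3), $h^j\|b^{(j)}-\beta^{(j)}\|=o(h^{p+1/2})$ as well. So (3.8) holds with $b$ in place of $\beta$. With (3.6) and $h=\lambda^{1/4}$, this is Theorem 2 for $j=0$ and Theorem 4 for $j=1$. ∎

Inequality (3.3) also gives $\max|b-\beta|=o(h^p)$, as used in Section 2. If $f''$ and $f'''$ vanish at both ends, then $\beta=0$ and Lemma 3 gives $\|b\|^2=O(\lambda^2)$. Finally, the form of the sum of squares matters only through (3.4). Theorems 2 and 4 therefore hold equally for the usual sum $n^{-1}\sum_{k=0}^n\{x_k-g(k/n)\}^2$.

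## 4. The variance

Theorems 1 and 3 follow from a second application of Lemma 2. Fix $j\in\{0,1\}$ and $0<t<1$, and put
$$\rho=\exp\{-\min(t,1-t)/(h\sqrt2)\}.$$
All estimates below are uniform in $t$.

Let $K\in H$ satisfy $A_n(K,v)=h^{j+1/2}v^{(j)}(t)$ for all $v\in H$. By (3.1), $h^{j+1/2}g^{(j)}(t)=\langle x,K\rangle_n$. Since the errors are uncorrelated, Lemma 1 gives
$$\frac{nh^{2j+1}}{\sigma^2}\operatorname{Var}g^{(j)}(t)=\langle K,K\rangle_n-\frac{\{K(0)+K(1)\}^2}{8n}=\|K\|^2+O\big((nh)^{-1}\|K\|_h^2\big). \tag{4.1}$$

To approximate $K$ we use the kernel of Silverman (1984), which in our notation is
$$\kappa(z)=-2^{-3/2}\phi''(|z|).$$
It is twice continuously differentiable, $\kappa'''(0\pm)=\pm\frac12$, and $\kappa^{(4)}=-\kappa$ for $z\ne0$. Let
$$w(s)=h^{-1/2}\kappa^{(j)}((t-s)/h).$$
Then $w\in H$, $\|w\|_h\le C$, and $\lambda w^{(4)}+w=0$ for $s\ne t$. If $j=0$, then $w''$ is continuous and $\lambda w'''$ jumps by $h^{1/2}$ at $s=t$. If $j=1$, then $\lambda w''$ jumps by $-h^{3/2}$ and $w'''$ has equal one-sided limits. Integration by parts on $[0,t]$ and $[t,1]$ gives, in both cases,
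$$A(w,v)=h^{j+1/2}v^{(j)}(t)+\lambda\big[w''v'-w'''v\big]_0^1.$$

At the endpoints, $|\lambda w''|\le Ch^{3/2}\rho$ and $|\lambda w'''|\le Ch^{1/2}\rho$. By (3.3), Lemma 2 applies with $u=K$ and $\eta=C\rho$, so
$$\|K-w\|_h\le C\{\rho+(nh)^{-1}\}.$$
In particular $\|K\|_h\le C$. Moreover
$$\|w\|^2=\int_{(t-1)/h}^{t/h}\kappa^{(j)}(z)^2\,dz=\tfrac14J_{j+2}+O(\rho).$$
Thus (4.1) equals $\frac14J_{j+2}+O(\rho+(nh)^{-1})$. Since $\int\rho\,dt=O(h)$,
$$\int_0^1\operatorname{Var}g^{(j)}(t)\,dt=\frac{\sigma^2}{nh^{2j+1}}\Big\{\tfrac14J_{j+2}+O\big(h+(nh)^{-1}\big)\Big\}.$$
By (3.6), $\frac14J_2=3\cdot2^{-7/2}$ and $\frac14J_3=2^{-7/2}$. This proves Theorems 1 and 3. ∎

## References

Eggermont, P. P. B. and LaRiccia, V. N. (2006). Uniform error bounds for smoothing splines. In *High Dimensional Probability. IMS Lecture Notes Monogr. Ser.* **51** 220–237. arXiv:math/0612776.

Eggermont, P. P. B. and LaRiccia, V. N. (2009). *Maximum Penalized Likelihood Estimation. Volume II: Regression.* Springer, New York.

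Eubank, R. L. and Speckman, P. L. (1991). A bias reduction theorem with applications in nonparametric regression. *Scand. J. Statist.* **18** 211–222.

Messer, K. (1991). A comparison of a spline estimate to its equivalent kernel estimate. *Ann. Statist.* **19** 817–829.

Messer, K. and Goldstein, L. (1993). A new class of kernels for nonparametric curve estimation. *Ann. Statist.* **21** 179–195.

Nychka, D. (1995). Splines as local smoothers. *Ann. Statist.* **23** 1175–1197.

Oehlert, G. W. (1992). Relaxed boundary smoothing splines. *Ann. Statist.* **20** 146–160.

Rice, J. and Rosenblatt, M. (1983). Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.* **11** 141–156.

Silverman, B. W. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* **12** 898–916.

Strang, G. (1972). Variational crimes in the finite element method. In *The Mathematical Foundations of the Finite Element Method with Applications to Partial Differential Equations* (A. K. Aziz, ed.) 689–710. Academic Press, New York.

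Utreras, F. (1988). Boundary effects on convergence rates for Tikhonov regularization. *J. Approx. Theory* **54** 235–249.

Vishik, M. I. and Lyusternik, L. A. (1957). Regular degeneration and boundary layer for linear differential equations with small parameter. *Uspekhi Mat. Nauk* **12** no. 5, 3–122.
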